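# Regret in Hybrid Environments: A Known-Adversary Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Wei and Zimmert (2025a) bounded the regret in any $\Phi$-restricted environment by $\log|\Phi|/\eta$ plus $T$ times the maximin value of an algorithmic information ratio (AIR). Their proof and its later simplification both choose an artificial belief in each round, and must then show that it controls the real adversary. This note gives a proof without that step. If the adversary's randomized strategy is known, the true posterior is available, and the bound is the chain rule for entropy. One bilinear minimax swap then removes this knowledge. The theorem follows with its exact constants, for adaptive adversaries, changing comparators and arbitrary observation spaces.

## 1. Introduction

The model aggregation framework of Liu et al. (2025a) interpolates between stochastic and adversarial decision making. The environment secretly commits to one block of model–comparator pairs, and may then move freely within that block. The main theorem of the framework charges the learner once for identifying the block, and once per round for the trade-off between regret and information.

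The existing proofs analyze an algorithm whose belief $\nu_t$ solves a saddle-point problem. This belief is not the law of the adversary's move. The main work is therefore to turn a bound that holds on average under $\nu_t$ into a bound for the move actually played. Liu et al. (2025a) do so with a second game over posterior maps and the constructive minimax theorem of Xu and Zeevi (2023). The simplest proof we know, that of Liu et al. (2025b), uses first-order optimality and the Bregman divergence of the information term. Xu (2026) gives a related gradient identity under differentiability and positivity assumptions.

We instead let $\nu_t$ be the true conditional law of the adversary's move, so that there is nothing to convert. The note contains the following.

1. **A short proof of the general theorem.** It uses Bayes' rule, a telescoping sum of entropies, and one minimax swap. It needs no concavity of AIR, no saddle point of AIR, no optimality condition and no derivative. It never conditions on an impossible observation. See Section 3 and Appendix A.

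2. **A derivative-free analysis of the original algorithm.** For readers interested in the saddle-point algorithm itself, a one-line comparison replaces both the second game and the Bregman computation. The theorem does not depend on this. See Section 4.

**Related work.** The tools are not new. The entropy argument is due to Russo and Van Roy (2016). Bubeck et al. (2015) and Lattimore and Szepesvári (2019) combined it with minimax duality for oblivious adversaries, and the latter paper is the closest to ours in method. Foster et al. (2021) developed the Bayesian dual of the decision-estimation coefficient (DEC), and Xu (2026) records the chain rule for a general information index. The same pattern is classical in repeated games with incomplete information (Aumann and Maschler, 1995; Neyman, 2013). Kandemir and Çelikok (2026) use a similar swap against an adaptive adversary in an MDP. Chen and Rakhlin (2025) treat constrained adversaries through exploration by optimization. Our contribution is the observation that the Bayesian route yields the whole theorem of Liu et al. (2025a), with no loss.

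## 2. Preliminaries

Let $\mathcal M$ and $\Pi$ be finite sets of models and policies, and let $\mathcal O$ be a measurable space. A model $M$ assigns to each policy $\pi$ a value $V_M(\pi)\in[0,1]$ and a distribution $M(\cdot|\pi)$ on $\mathcal O$. Let $\lambda$ be the average of these finitely many distributions. Each has a bounded density $M(o|\pi)$ with respect to $\lambda$.

Let $\Phi$ be a nonempty family of disjoint nonempty subsets of $\mathcal M\times\Pi$, called *blocks*, and let $\Psi$ be their union. The history after round $t$ is $h_t=(\pi_1,o_1,\dots,\pi_t,o_t)$. All strategies are measurable.

**Definition 1.** A *$\Phi$-restricted environment* draws a private seed $\omega$, which determines a block $\phi^\star$. In round $t$ it picks $x_t=(M_t,\pi_t^\star)\in\phi^\star$ as an arbitrary function of $(\omega,h_{t-1})$.

The learner picks $\pi_t$ using $h_{t-1}$ and its own independent randomness, and observes $o_t\sim M_t(\cdot|\pi_t)$. Its regret is
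$$
\mathrm{Reg}=\sum_{t=1}^T\big(V_{M_t}(\pi_t^\star)-V_{M_t}(\pi_t)\big).
$$
Because the seed is arbitrary, a mixture of environments is again an environment.

**AIR.** For $\nu\in\Delta(\Psi)$, the posterior over blocks is
$$
\nu(\phi|\pi,o)=\frac{\sum_{(M,\pi^\star)\in\phi}\nu(M,\pi^\star)M(o|\pi)}{\sum_{(M,\pi^\star)\in\Psi}\nu(M,\pi^\star)M(o|\pi)}. \tag{1}
$$
For $\rho\in\Delta(\Phi)$, $p\in\Delta(\Pi)$ and $\eta>0$, Liu et al. (2025a) define
$$
\mathsf{AIR}^\Phi_{\rho,\eta}(p,\nu)=\mathbb E_{\pi\sim p}\,\mathbb E_{(M,\pi^\star)\sim\nu}\,\mathbb E_{o\sim M(\cdot|\pi)}\Big[V_M(\pi^\star)-V_M(\pi)-\tfrac1\eta D_{\rm KL}\big(\nu(\cdot|\pi,o),\rho\big)\Big].
$$
We write $\delta_z$ for the point mass at $z$, and abbreviate
$$
A=\sup_{\rho\in\Delta(\Phi)}\ \sup_{\nu\in\Delta(\Psi)}\ \min_{p\in\Delta(\Pi)}\mathsf{AIR}^\Phi_{\rho,\eta}(p,\nu).
$$

## 3. The General Regret Bound

**Theorem 2** (Liu et al., 2025a). *For every $\eta>0$ and $T\ge1$, some algorithm satisfies, in every $\Phi$-restricted environment,*
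$$
\mathbb E[\mathrm{Reg}]\le\frac{\log|\Phi|}{\eta}+TA. \tag{2}
$$

We first prove the statement with its quantifiers reversed. Suppose the learner knows the environment's strategy and the law of its seed, but not the seed itself. It can then play as follows.

> **Algorithm 1: Reply to a known environment**
>
> For $t=1,\dots,T$:
> 1. Let $\nu_t$ and $\rho_t$ be the conditional laws of $x_t$ and $\phi^\star$ given $h_{t-1}$.
> 2. Play $\pi_t\in\arg\min_{\pi\in\Pi}\mathsf{AIR}^\Phi_{\rho_t,\eta}(\delta_\pi,\nu_t)$, breaking ties in a fixed order.

The definition is not circular, since the joint law of $(\phi^\star,x_t,h_{t-1})$ involves only the decision rules of earlier rounds.

**Lemma 3.** *For each $\Phi$-restricted environment, Algorithm 1 is a deterministic algorithm that satisfies (2) in that environment.*

Expected regret is bilinear in the two players' mixed strategies, so the minimax theorem turns Lemma 3 into Theorem 2. Both proofs are in Appendix A.

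**Remark 4.** Some minimax argument is unavoidable. Take $T=1$ and a single block whose comparator is a dummy policy of value zero. Theorem 2 then reduces to von Neumann's theorem for the arbitrary matrix $(V_M(\pi))$.

### 3.1 Relation with DEC

We also rederive the form of the bound that Liu et al. (2025a) apply to MDPs. Mixtures of models average both values and observation laws. For a class $\mathcal N$ with convex hull $\mathrm{co}(\mathcal N)$, let
$$
\mathsf{DEC}^{\rm KL}_\eta(\mathcal N)=\sup_{\bar M\in\mathrm{co}(\mathcal N)}\inf_{p\in\Delta(\Pi)}\sup_{M\in\mathcal N}\mathbb E_{\pi\sim p}\Big[\max_{\pi'}V_M(\pi')-V_M(\pi)-\tfrac1\eta D_{\rm KL}\big(M(\cdot|\pi),\bar M(\cdot|\pi)\big)\Big].
$$
Let $\overline{\mathcal M}(\Phi)$ be the set of mixtures of models that occur in a common block.

**Lemma 5** (Liu et al., 2025a). *If each block contains only one comparator, then $A\le\mathsf{DEC}^{\rm KL}_\eta(\overline{\mathcal M}(\Phi))$.*

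**Example.** For MDPs with a fixed transition in $\mathcal P$ and adversarial rewards, take one block for each transition–comparator pair. Theorem 2 and Lemma 5 bound the expected regret by $\log(|\mathcal P||\Pi|)/\eta+T\,\mathsf{DEC}^{\rm KL}_\eta(\overline{\mathcal M}(\Phi))$.

## 4. The Saddle-Point Algorithm

The algorithm of Liu et al. (2025a) starts from the uniform $\rho_1$. In round $t$ it finds a saddle point $(p_t,\nu_t)$ of $\mathsf{AIR}^\Phi_{\rho_t,\eta}$, draws $\pi_t\sim p_t$, and sets $\rho_{t+1}=\nu_t(\cdot|\pi_t,o_t)$.

**Proposition 6.** *This algorithm satisfies (2) in every $\Phi$-restricted environment in which its updates are almost surely defined.*

The proof, in Appendix B, moves a little mass of $\nu_t$ onto the true pair $x_t$. This device is borrowed from the classical proof of the saddle-point property of channel capacity (Kemperman, 1974; see Polyanskiy and Wu, 2025).

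The qualification is needed because $\nu_t$ can give probability zero to the actual observation, in which case (1) reads $0/0$. Appendix B gives an example. Our proof of Theorem 2 covers such environments as well, since a true posterior is defined almost surely.

## 5. Discussions and Future Work

The algorithm produced in Appendix A solves a $T$-round game. It depends on $T$, and we make no claim about its efficiency. Proposition 6 supplies the guarantee for the round-by-round rule.

The proof also gives slightly more than (2). The entropy sum in Lemma 3 equals the mutual information $I(\phi^\star;h_T)$. Hence $\log|\Phi|$ can be replaced by the supremum of this quantity over environments and deterministic algorithms. It would be interesting to find hybrid MDP classes where this improves the rate.

## Appendix A. Proof of Theorem 2

**Proof of Lemma 3.** Given $h_{t-1}$, the policy $\pi_t$ is fixed, $x_t\sim\nu_t$, and $o_t\sim M_t(\cdot|\pi_t)$. Since $\phi^\star$ is the unique block containing $x_t$, Bayes' rule shows that the law of $\phi^\star$ given $h_t$ is
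$$
\rho_{t+1}=\nu_t(\cdot|\pi_t,o_t).
$$
AIR is linear in $p$, so $\delta_{\pi_t}$ minimizes it over all of $\Delta(\Pi)$. Therefore
$$
\mathbb E\Big[V_{M_t}(\pi_t^\star)-V_{M_t}(\pi_t)-\tfrac1\eta D_{\rm KL}(\rho_{t+1},\rho_t)\,\Big|\,h_{t-1}\Big]=\mathsf{AIR}^\Phi_{\rho_t,\eta}(\delta_{\pi_t},\nu_t)\le A .
$$
With $H$ denoting Shannon entropy,
$$
\mathbb E\,D_{\rm KL}(\rho_{t+1},\rho_t)=\mathbb E\log\frac{\rho_{t+1}(\phi^\star)}{\rho_t(\phi^\star)}=H(\phi^\star|h_{t-1})-H(\phi^\star|h_t).
$$
These differences sum to at most $H(\phi^\star)\le\log|\Phi|$, which gives (2). ∎

**Proof of Theorem 2.** Let $B$ be the right-hand side of (2).

*Finite $\mathcal O$.* There are finitely many deterministic algorithms and deterministic environments, so expected regret defines a matrix game. Every mixed strategy of the adversary is an environment, and by Lemma 3 it has a reply with payoff at most $B$. By von Neumann's minimax theorem, one mixture of algorithms has payoff at most $B$ against all deterministic environments. Conditioning on $\omega$ extends this to all environments.

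*General $\mathcal O$.* We make the same swap in $L^2$, using realization plans (von Stengel, 1996). Equip $\Pi$ with counting measure and $\mathcal O$ with $\lambda$. An algorithm with decision rules $p_t(\cdot|h_{t-1})$ has the *plan* $r=(r_1,\dots,r_T)$, where $r_t(h_{t-1},\pi_t)=\prod_{s\le t}p_s(\pi_s|h_{s-1})$. With $r_0=1$, it satisfies
$$
0\le r_t\le1,\qquad \sum_{\pi\in\Pi}r_t(h_{t-1},\pi)=r_{t-1}(h_{t-2},\pi_{t-1}).
$$
Conversely, any $r$ that satisfies these constraints almost everywhere is, up to null sets, the plan of an algorithm. Indeed, take $p_t(\cdot|h_{t-1})$ proportional to $r_t(h_{t-1},\cdot)$, and uniform where that vector vanishes. The plans thus form a bounded closed convex set $K$ in a finite product of $L^2$ spaces.

Given $\omega$, the history $h_T$ has density $r_T\prod_tM_t(o_t|\pi_t)$. Both $M_t$ and $\mathrm{Reg}$ are functions of $(\omega,h_T)$, so
$$
\mathbb E[\mathrm{Reg}]=\langle r_T,g\rangle,\qquad\text{where}\quad g(h_T)=\mathbb E_\omega\Big[\mathrm{Reg}\cdot\prod_{t=1}^TM_t(o_t|\pi_t)\Big].
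$$
The function $g$ is bounded and depends only on the environment. The set $G$ of all resulting vectors $(0,\dots,0,g)$ is convex, because environments can be mixed. Lemma 3 gives $\sup_G\min_K\langle r_T,g\rangle\le B$. By the bilinear minimax theorem (Lemma 7), a single plan has payoff at most $B$ against all of $G$. ∎

## Appendix B. Omitted Proofs in Sections 3.1 and 4

Nothing in this appendix is used in the proof of Theorem 2.

**Proof of Lemma 5.** We follow the computation of Liu et al. (2025a). Fix $\rho$ and $\nu$. Let $q$ be the block marginal of $\nu$, let $\bar M$ be the mean model under $\nu$, and let $M^\phi\in\overline{\mathcal M}(\Phi)$ be the mean model conditional on $\phi$. For each $\pi$, Bayes' rule gives
$$
\mathbb E_{o\sim\bar M(\cdot|\pi)}D_{\rm KL}\big(\nu(\cdot|\pi,o),\rho\big)=D_{\rm KL}(q,\rho)+\mathbb E_{\phi\sim q}D_{\rm KL}\big(M^\phi(\cdot|\pi),\bar M(\cdot|\pi)\big).
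$$
Drop the nonnegative first term on the right. Since the comparator is constant on each block,
$$
\mathsf{AIR}^\Phi_{\rho,\eta}(p,\nu)\le\mathbb E_{\phi\sim q}\mathbb E_{\pi\sim p}\Big[\max_{\pi'}V_{M^\phi}(\pi')-V_{M^\phi}(\pi)-\tfrac1\eta D_{\rm KL}\big(M^\phi(\cdot|\pi),\bar M(\cdot|\pi)\big)\Big].
$$
Bound the average over $\phi$ by a supremum over $\overline{\mathcal M}(\Phi)$, and take the infimum over $p$. The claim follows because $\bar M\in\mathrm{co}(\overline{\mathcal M}(\Phi))$. ∎

**Proof of Proposition 6.** Fix $\rho$ and $p$, and let $\nu$ maximize $F=\mathsf{AIR}^\Phi_{\rho,\eta}(p,\cdot)$. Discard the blocks with $\rho(\phi)=0$. Beliefs that charge them have $F=-\infty$, and $F$ is finite on all other beliefs. For a belief $\mu$ and a pair $x=(M,\pi^\star)\in\phi$, set
$$
S(x,\mu)=\mathbb E_{\pi\sim p}\mathbb E_{o\sim M(\cdot|\pi)}\Big[V_M(\pi^\star)-V_M(\pi)-\tfrac1\eta\log\frac{\mu(\phi|\pi,o)}{\rho(\phi)}\Big].
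$$
Then $\mathbb E_{y\sim\mu}S(y,\mu)=F(\mu)$. If $\nu\ll\mu$, we also have $\mathbb E_{y\sim\nu}S(y,\mu)\ge F(\nu)$, because the difference is $\frac1\eta\mathbb E\,D_{\rm KL}(\nu(\cdot|\pi,o),\mu(\cdot|\pi,o))$. Taking $\mu=(1-\varepsilon)\nu+\varepsilon\delta_x$ with $0<\varepsilon<1$ gives
$$
F(\nu)\ \ge\ F(\mu)\ =\ (1-\varepsilon)\,\mathbb E_{y\sim\nu}S(y,\mu)+\varepsilon S(x,\mu)\ \ge\ (1-\varepsilon)F(\nu)+\varepsilon S(x,\mu).
$$
Hence $S(x,\mu)\le F(\nu)$. The integrand of $S$ is at least $-1+\frac1\eta\log\rho(\phi)$. Letting $\varepsilon\to0$, Fatou's lemma yields $S(x,\nu)\le F(\nu)$, provided that $\nu(\cdot|\pi,o)$ is almost surely defined for $\pi\sim p$ and $o\sim M(\cdot|\pi)$.

Apply this in round $t$, conditionally on $(\omega,h_{t-1})$, with $x=x_t$. At a saddle point, $F(\nu_t)=\min_p\mathsf{AIR}^\Phi_{\rho_t,\eta}(p,\nu_t)\le A$. Put $L_t=-\log\rho_t(\phi^\star)\ge0$. Whenever $\mathbb E L_t<\infty$, we obtain
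$$
\mathbb E\big[V_{M_t}(\pi_t^\star)-V_{M_t}(\pi_t)\big]+\tfrac1\eta\mathbb E L_{t+1}\le A+\tfrac1\eta\mathbb E L_t .
$$
Since $L_1=\log|\Phi|$, induction shows that every $\mathbb E L_t$ is finite. Summing over $t$ proves (2). ∎

**An undefined update.** Take two policies and three models, with value vectors $(1,0)$, $(0,1)$ and $(\frac12,0)$. Let the observation be the name of the model, and use one block $\mathcal M\times\{\pi\}$ per policy. The Gibbs variational formula gives
$$
\max_\nu\mathsf{AIR}^\Phi_{\rho,\eta}(p,\nu)=\max_M\Big\{\tfrac1\eta\log\mathbb E_{\pi\sim\rho}e^{\eta V_M(\pi)}-\mathbb E_{\pi\sim p}V_M(\pi)\Big\},
$$
and a maximizing $\nu$ charges only maximizing models. For uniform $\rho$ and $p$, the expression in braces equals $\frac1\eta\log\cosh\frac\eta2$ for the first two models and $\frac1\eta\log\cosh\frac\eta4$ for the third. Any other $p$ raises one of the first two values. So at every first-round saddle point, $p_1$ is uniform and $\nu_1$ gives the third model no mass. If the environment plays that model, the first update is $0/0$.

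## Appendix C. Support Lemmas

**Lemma 7** (Bilinear minimax theorem; Sion, 1958). *Let $K$ and $G$ be nonempty convex subsets of a real Hilbert space, with $K$ closed and bounded. Then*
$$
\min_{r\in K}\sup_{g\in G}\langle r,g\rangle=\sup_{g\in G}\min_{r\in K}\langle r,g\rangle .
$$

This is Sion's theorem with one compact side, since $K$ is weakly compact. The minimum on the left is attained because a supremum of weakly continuous functions is weakly lower semicontinuous.
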